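\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round, authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathcal{K}}

\title{\bf Attainable Tie Durations for ERGMs with Dyad-Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges dissolution approximation (EDA) turns an exponential-family random graph model (ERGM) and a list of target tie durations into a dynamic network model. \citet{Klumb} proved it exact in the limit of small time steps, provided that the constraints allow any free tie to be removed on its own. We ask what is possible when they do not, as when the degrees are fixed. The EDA then misses at least one of its duration targets, and there may be no stationary ergodic process that meets them. For arbitrary constraints, we show that target mean durations can be approached, up to a common time scale, if and only if the ratios of edge probability to duration lie in a certain polyhedral cone. In that case an EDA with recalibrated coefficients approaches them. For bipartite networks whose fixed degrees satisfy a size condition, the criterion reduces to minimum cut computations. For unipartite networks it is NP-hard under Turing reductions, even if every degree is one. We then construct, for fixed degrees, a reversible Markov chain with exactly the ERGM as its equilibrium and exactly the prescribed constant dissolution hazards. The construction assumes bounds on the ratios between targets and on the effect of a two-edge switch on the ERGM, and enough edges relative to these bounds and the maximum degree. The number of ties it replaces at once does not depend on the network size. Two-edge switches alone do not suffice in general.
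\end{abstract}

\section{Introduction}

Exponential-family random graph models (ERGMs) describe a network at one moment. Separable temporal ERGMs (STERGMs) describe how its ties form and dissolve from one time step to the next \citep{KH}. In many studies the data consist of a single cross-section and some information on how long ties last \citep{K}. The modeler then has two targets, an ERGM and a list of tie durations, and wants a dynamic model that reproduces both in equilibrium.

The standard solution is the edges dissolution approximation (EDA) of \citet{Carnegie}, which obtains a STERGM by shifting the ERGM coefficients by logarithms of the durations. \citet{Klumb} proved that the EDA meets both targets as the time step shrinks, whatever the model terms. They also gave a Markov chain, denoted $R$, that meets the targets exactly: its equilibrium is the ERGM, and each tie dissolves with a prescribed constant hazard. \citet{Butts} studied the continuous-time version alongside other processes with ERGM equilibria.

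The durational results require that any free tie can be removed from any valid network without violating the constraints. This holds for upper bounds on degrees. It fails when the number of edges is fixed, when each node must keep a partner, or when the degree sequence is fixed. Dynamic models with fixed degrees do exist. The neighbor exchange model of \citet{VM} swaps partners at a constant rate under random mixing, and so controls durations but has no general ERGM as a target. The switching chains of \citet{Coolen} achieve a prescribed equilibrium, but do not prescribe durations. To our knowledge, it has not been asked when the two targets can be met together under such constraints.

They cannot always be met. Suppose that a node has exactly one partner at all times, and that one particular partner fills this role more than half of the time. Each spell with that partner is followed by a spell with someone else. These spells therefore account for at most half of the node's spells and more than half of its time. No model and no choice of time step can give all of the node's dyads the same mean duration.

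In Section \ref{sec:general} we settle the question for mean durations under arbitrary constraints. We show that the removal assumption is necessary for the usual EDA, characterize the attainable targets, and prove that a recalibrated EDA attains all of them. In Section \ref{sec:degrees} we specialize to fixed degrees. The criterion becomes a cut condition for bipartite networks satisfying a size condition, and is NP-hard to test for unipartite networks. Section \ref{sec:hazards} contains our main construction, an exact counterpart of $R$ for fixed degrees. It applies to ERGMs with bounded switch effects and targets with bounded ratios, once there are enough edges. Section \ref{sec:discussion} discusses switching chains, the behavior of the EDA in large networks, and the limits of our results.

\section{Materials and Methods}

\subsection{Terminology, Notation, and Conventions}

The node set is finite, and a network is identified with its set of edges. The \emph{constraints} specify a collection of at least two \emph{valid} networks, which we denote by $x$, $y$ and $z$. A dyad is \emph{free} if it is an edge in some valid networks but not in all. The ERGM is $\pi(x)\propto\exp(\theta\cdot g(x))$, normalized over valid networks and extended by the same formula to all networks. We put
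$$ p_d=\sum_{x\ni d}\pi(x). $$
Each dyad has a target duration $D_d>0$. The \emph{target turnover} is the vector $f$, indexed by free dyads, with
$$ f_d=p_d/D_d. $$
We write $\Delta$ for symmetric difference and $\one_S$ for the indicator vector of a set $S$.

Given positive weights $w_d$, the \emph{weighted EDA} is the Markov chain on valid networks with transition probabilities
\begin{equation}\label{eq:eda}
T_{xy}=\frac{B_{xy}}{\sum_z B_{xz}},\qquad B_{xy}=\pi(x\cup y)\prod_{d\in x\Delta y}w_d.
\end{equation}
It adds $\log w_d$ to the formation predictor of dyad $d$ and uses $-\log w_d$ as its dissolution predictor. With $\lambda$ time steps per unit time, the EDA of \citet{Carnegie} takes $w_d=1/(\lambda D_d-1)$. \citet{Klumb} call this the \emph{old EDA}. Their \emph{new EDA} replaces this weight by $1/(\lambda D_d)$ for the dyads in $y\setminus x$. Their durational results assume:
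\begin{enumerate}
\item[(A)] removing any free edge from any valid network leaves a valid network.
\end{enumerate}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process of valid networks, not necessarily Markov. The \emph{mean duration} of a dyad $d$ is the long-run average length of the spells during which it is an edge. By the ergodic theorem, if $0<P(d\in X_0)<1$, it equals
\begin{equation}\label{eq:kac}
\frac{P(d\in X_0)}{P(d\in X_0\setminus X_1)}.
\end{equation}
We call the targets \emph{attainable} if there are such processes $X^{(n)}$ and time scales $\lambda_n>0$ for which the law of $X^{(n)}_0$ tends to $\pi$ and the mean duration of each free dyad $d$, divided by $\lambda_n$, tends to $D_d$.

By \emph{fixed degrees} we mean that the valid networks are all the undirected, loopless networks with a given degree sequence. In the bipartite case, edges must also join the two modes $V_1$ and $V_2$. We write $m$ for the number of edges and $M$ for the maximum degree. A \emph{switch} replaces two edges $ij,i'j'$ on four distinct nodes by two non-edges $ij',i'j$, respecting the modes if there are any. Switches connect all networks with given degrees \citep{Ryser, FHM}.

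\subsection{Results Used from the Literature}

Besides the max-flow min-cut theorem, we use four published results.

\paragraph{Sums of circuits \citep{Seymour}.} A nonnegative function $f$ on the edges of a graph is a nonnegative combination of indicator vectors of cycles if and only if, in every cut, the value of $f$ on each edge is at most its sum over the other edges of the cut.

\paragraph{Even paths \citep{LP}.} It is NP-complete to decide whether a digraph has a simple directed path of even length between two given nodes.

\paragraph{Optimization from membership \citep[Section 4.3]{GLS}.} Suppose a convex body contains a known ball and lies in a known ball. Then a linear function can be minimized over it, to a prescribed additive accuracy, in polynomial time using a membership oracle. The oracle may answer arbitrarily on the boundary.

\paragraph{The spread lemma \citep{ALWZ, FKNP}.} A random subset $a$ of a finite set is \emph{$\sigma$-spread} if $P(S\subseteq a)\le\sigma^{-|S|}$ for every set $S$. There is an absolute constant $C_0\ge1$ with the following property. Suppose $a$ is $\sigma$-spread and has at most $k\ge2$ elements, with $\sigma\ge2C_0\log k$. Then a uniformly random subset of the ground set contains a possible value of $a$ with probability at least $0.9$. This is the case $p=1/2$ of Theorem 1.2 in \citet{MNSZ}.

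\section{Results}

\subsection{Mean Durations under Arbitrary Constraints}
\label{sec:general}

\subsubsection{Overview of Results}

For a free dyad $d$, let $\kappa_d$ be the least size of a difference $x\Delta y$ that contains $d$. Let $\rho_d$ be the probability under $\pi$ that $x\setminus\{d\}$ is valid, given that $d\in x$. Thus $\rho_d>0$ exactly when $\kappa_d=1$, and (A) says that every $\rho_d$ equals one.

\begin{proposition}\label{prop:eda}
For any constraints, the equilibrium of the old or new EDA tends to $\pi$ as $\lambda\to\infty$. The mean duration of a free dyad $d$ is asymptotic to $\lambda D_d/\rho_d$ if $\kappa_d=1$, and has order $\lambda^{\kappa_d}$ in general. Hence all the mean durations are asymptotic to their targets $\lambda D_d$ if and only if (A) holds.
\end{proposition}

With fixed degrees we have $\kappa_d\ge4$, so the relative error in the durations diverges as the time step shrinks. To describe what can be achieved instead, define
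$$ \cone=\Big\{\sum_{x\ne y}c_{xy}\one_{x\Delta y}: c_{xy}\ge0\Big\}. $$
This closed polyhedral cone depends only on the constraints.

\begin{theorem}\label{thm:cone}
For any ERGM with any constraints, the following are equivalent.
\begin{enumerate}
\item[(a)] The targets are attainable.
\item[(b)] The target turnover $f$ lies in $\cone$.
\item[(c)] There are weighted EDAs, indexed by $\lambda\to\infty$, with equilibrium $\pi+\mathcal O(1/\lambda)$ and mean durations $\lambda D_d(1+\mathcal O(1/\lambda))$.
\end{enumerate}
All targets are attainable if and only if $\kappa_d=1$ for every free dyad. In that case one can take $w_d=1/(\lambda\rho_dD_d)$ in (c).
\end{theorem}

The implied constants may depend on the model and the targets. The theorem says that, for mean durations in this limit, one coefficient per dyad achieves everything that any stationary ergodic process can.

\subsubsection{Equilibrium of a Weighted EDA}

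The matrix $B$ in \eqref{eq:eda} is positive and symmetric, with $B_{xx}=\pi(x)$. Put
$$ b=\sum_{x\ne y}B_{xy},\qquad b_d=\sum_{x\ni d}\ \sum_{y\not\ni d}B_{xy}, $$
where the first sum is over ordered pairs. Note that $b\le2\sum_db_d$. Detailed balance shows that the equilibrium is $\mu(x)=\sum_yB_{xy}/(1+b)$, and that two consecutive states have joint law $B_{xy}/(1+b)$. Since $\mu\ge\pi/(1+b)$, and by \eqref{eq:kac},
\begin{equation}\label{eq:bounds}
\|\mu-\pi\|_{\mathrm{TV}}\le b,\qquad \frac{p_d}{b_d}\le\text{mean duration of }d\le\frac{p_d+b}{b_d}.
\end{equation}

Suppose all the weights have order $1/\lambda$. Then $b=\mathcal O(1/\lambda)$, and $b_d$ has order $\lambda^{-\kappa_d}$. Separating the terms with $y=x\setminus\{d\}$ gives
\begin{equation}\label{eq:first}
b_d=p_d\rho_dw_d+\mathcal O(1/\lambda^2).
\end{equation}
This proves Proposition \ref{prop:eda} for the old EDA. The new EDA is the old EDA for the ERGM proportional to $\pi(x)\prod_{d\in x}(1-1/(\lambda D_d))$. That ERGM tends to $\pi$, so the same conclusions hold for it.

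\subsubsection{Derivation of the Criterion}

We now prove Theorem \ref{thm:cone}. Clearly (c) implies (a). In a stationary process, a dyad is as likely to form in a given step as to dissolve, so
$$ \big(P(d\in X_0\setminus X_1)\big)_d=\tfrac12E\,\one_{X_0\Delta X_1}\in\cone. $$
Under (a), formula \eqref{eq:kac} shows that these vectors, multiplied by $\lambda_n$, converge to $f$. Since $\cone$ is closed, (a) implies (b).

For (b) implies (c), suppose first that $f$ is in the relative interior of $\cone$. Then $f/\lambda=\frac12\sum_{x\ne y}c_{xy}\one_{x\Delta y}$ with every $c_{xy}>0$. We follow the usual existence argument for maximum likelihood estimates in log-linear models. Consider the convex function
\begin{equation}\label{eq:psi}
\Psi(\beta)=\frac12\sum_{x\ne y}\pi(x\cup y)\exp(\beta\cdot\one_{x\Delta y})-\frac{\beta\cdot f}{\lambda}.
\end{equation}
In terms of $s_{xy}=\beta\cdot\one_{x\Delta y}$, it equals $\frac12\sum_{x\ne y}[\pi(x\cup y)\exp(s_{xy})-c_{xy}s_{xy}]$. Each summand tends to infinity as $|s_{xy}|\to\infty$, and $s$ ranges over a linear subspace. Hence $\Psi$ has a minimizer $\beta$.

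Take $w_d=\exp(\beta_d)$. The equation $\nabla\Psi=0$ says that $b_d=f_d/\lambda$ for every free dyad. Thus $p_d/b_d=\lambda D_d$ and $b\le2\sum_df_d/\lambda$, and (c) follows from \eqref{eq:bounds}. For general $f\in\cone$, fix $f^\circ$ in the relative interior and apply this construction to $f+f^\circ/\lambda$. The errors are again $\mathcal O(1/\lambda)$.

If every $\kappa_d$ is one, \eqref{eq:bounds} and \eqref{eq:first} show that the stated weights work. Conversely, if all targets are attainable, then the closed cone $\cone$ contains every unit vector $\one_{\{d\}}$. A unit vector is a nonnegative combination of indicator vectors only if it is one of them, so $\kappa_d=1$. \qed

\subsection{Mean Durations under Fixed Degrees}
\label{sec:degrees}

\subsubsection{Overview of Results}

The example in the introduction compares one dyad with the other dyads at a node. In the bipartite case, the same comparison across all cuts is a complete test.

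\begin{theorem}\label{thm:cut}
Consider any ERGM on bipartite networks with fixed positive degrees and at least two nodes in each mode. Assume that all degrees are one, or that
$$ m-\min(|V_1|,|V_2|)>2M(M+1). $$
The targets are attainable if and only if
\begin{equation}\label{eq:cut}
\frac{p_d}{D_d}\le\sum_{d'\in F\setminus\{d\}}\frac{p_{d'}}{D_{d'}}
\end{equation}
for every cut $F$ of the complete bipartite graph on $V_1,V_2$ and every $d\in F$.
\end{theorem}

Given the edge probabilities, \eqref{eq:cut} can be checked with one minimum cut computation per dyad. No efficient test exists in the unipartite case unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Consider the uniform ERGM on unipartite networks with an even number $n$ of nodes, all of degree one. Deciding whether given rational targets are attainable is NP-hard under polynomial-time Turing reductions.
\end{theorem}

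\subsubsection{Derivation of the Cut Condition}

Every difference $x\Delta y$ has even degrees, and so is an edge-disjoint union of cycles. We show that, conversely, every cycle $\Gamma$ of the complete bipartite graph is such a difference. Then all dyads between the modes are free and $\cone$ is the cone generated by cycles. Theorem \ref{thm:cut} follows from Theorem \ref{thm:cone} and Seymour's theorem.

Split $\Gamma$ into its two alternating matchings $\Gamma_1$ and $\Gamma_2$. Reduce by one the prescribed degree of each node on $\Gamma$. It suffices to find a bipartite network $s$ with the reduced degrees that is disjoint from $\Gamma$, since we can then take $x=s\cup\Gamma_1$ and $y=s\cup\Gamma_2$. If all degrees are one, any perfect matching of the nodes off $\Gamma$ will do.

Otherwise, choose a bipartite multigraph $s$ with the reduced degrees that has the fewest bad edges. Here the bad edges are all copies of edges of $\Gamma$, and all copies after the first of any other edge. Suppose $ij$ is bad, with $i\in V_1$. Each node has at most $M+1$ neighbors in $s\cup\Gamma$. Thus at most $2M(M+1)$ edges of $s$ meet a neighbor of $i$ or of $j$ in $s\cup\Gamma$. Since $s$ has at least $m-\min(|V_1|,|V_2|)$ edges, some edge $i'j'$ of $s$, with $i'\in V_1$, meets no such neighbor. Replacing $ij,i'j'$ by $ij',i'j$ reduces the number of bad edges, a contradiction. \qed

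\subsubsection{Derivation of the Hardness Result}

Here $p_d=1/(n-1)$. The difference of two perfect matchings is a disjoint union of even cycles, and every even cycle is such a difference. Hence $\cone$ is generated by the even cycles of the complete graph. By Theorem \ref{thm:cone}, a test for attainability decides membership in $\cone$ for positive rational vectors. This gives a membership oracle for
$$ \mathcal P=\cone\cap[0,1]^{\binom n2}, $$
since vectors with a nonpositive coordinate are not interior and may be rejected.

For $n\ge6$, the polytope $\mathcal P$ contains the Euclidean ball of radius $n^{-3}$ about $\frac12\one$. To see this, note that $\frac12\one$ is the sum of all four-cycles, each with coefficient $1/(2(n-2)(n-3))$. If $d$ and $d'$ share no node, then $\one_{\{d,d'\}}$ is a combination, with coefficients $\pm\frac12$, of the three four-cycles on their endpoints. For three such dyads,
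$$ 2\cdot\one_{\{d\}}=\one_{\{d,d'\}}+\one_{\{d,d''\}}-\one_{\{d',d''\}}. $$
Each unit vector is therefore a combination of nine distinct four-cycles with coefficients $\pm\frac14$. A perturbation of norm at most $n^{-3}$ has $\ell_1$ norm at most $n^{-2}$. It changes each coefficient by at most $1/(4n^2)$, so the coefficients stay positive.

The oracle thus lets us minimize integer cost functions over $\mathcal P$ to within $1/3$. The minimum is at most $-1$ if some even cycle has negative cost, and is zero otherwise. It remains to show that detecting a negative even cycle is NP-hard. This is essentially due to \citet{SS}, and we give a short reduction of the same kind.

Start with an instance of the even path problem. Delete loops, arcs into the source, arcs out of the sink, and any arc from source to sink. Merge the source and sink into one node $o$. We now seek an even directed cycle through $o$. Replace each node $v$ by an undirected edge $v^-v^+$ of cost $-2$, or $-3$ if $v=o$. Replace each arc $(u,v)$ by a two-edge path from $u^+$ to $v^-$, with cost $1$ on each edge. Add nodes to make their number even and at least six. Give every remaining dyad a cost so large that no negative cycle uses it.

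Consider a cycle using $\ell$ two-edge paths and $j$ edges of the form $v^-v^+$. The latter edges form a matching, so $j\le\ell$. The cost is $2\ell-2j$, less one if the cycle uses $o^-o^+$. It is negative exactly when $j=\ell$ and $o^-o^+$ is used. Such cycles correspond to directed cycles through $o$ with $\ell$ arcs. They have $3\ell$ edges, so the parities agree. This proves Theorem \ref{thm:hard}. \qed

\subsection{Constant Hazards under Fixed Degrees}
\label{sec:hazards}

\subsubsection{Overview of Results}

The chain $R$ of \citet{Klumb} does more than match mean durations. Each tie dissolves with a hazard that does not depend on the rest of the network. With fixed degrees, a tie can end only if others end with it and the freed nodes form new ties. The rate of such a change must respect $\pi$, and yet the rates must add up to the prescribed hazard for every tie of every valid network. We show that this can be arranged.

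\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider an ERGM with fixed degrees, unipartite or bipartite. Let $K,H\ge1$ satisfy
$$ \pi(y)\le K\pi(x)\ \text{ whenever $x,y$ differ by a switch},\qquad \frac{\max_dD_d}{\min_dD_d}\le H. $$
Let $k$ be an integer, and suppose that
$$ k\ge CK^2H^4,\qquad m\ge8k^3M^2H. $$
Then there is an irreducible rate matrix $Q$ on the valid networks such that
\begin{enumerate}
\item[(a)] $\pi(x)Q_{xy}=\pi(y)Q_{yx}$ for all $x,y$;
\item[(b)] $\sum_{y\not\ni d}Q_{xy}=1/D_d$ for every valid $x$ and every edge $d\in x$;
\item[(c)] every transition replaces at most $k$ edges.
\end{enumerate}
\end{theorem}

The equilibrium is therefore exactly $\pi$, and each tie on dyad $d$ has an exponential duration with mean $D_d$. Since every transition dissolves at least two edges, $I+Q/\lambda$ is a transition matrix whenever $\lambda\ge m/(2\min_dD_d)$. This discrete-time chain has equilibrium $\pi$ and geometric durations with means $\lambda D_d$, as $R$ does.

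The theorem assumes nothing about the form of the ERGM beyond the bound $K$. For bounded degrees and fixed coefficients, $K$ is independent of network size for the usual terms, including mixing terms, bounded dyadic covariates, \texttt{triangle} and \texttt{gwesp}.

Some lower bound on $m$ is needed. Take bipartite networks with all degrees one. Let $\pi$ favor networks containing one dyad $d$ by a factor $K$, so that $p_d=K/(K+m-1)$. Give $d$ the target $1$ and all other dyads the target $H$. Then \eqref{eq:cut}, at an endpoint of $d$, requires $m\ge KH+1$.

The chain will select $k$ well-separated edges and re-pair their endpoints so that none of the $k$ edges survives. We first show that such a re-pairing can preserve a nonuniform distribution, and then choose the selection rates.

\subsubsection{Disjoint Couplings of Random Matchings}

\begin{lemma}\label{lem:couple}
There is an absolute constant $C_1$ with the following property. Let $\nu$ be a distribution on the perfect matchings of the complete graph on $2k$ nodes, or of the complete bipartite graph with $k$ nodes per mode. Suppose that $\nu(a')\le L\nu(a)$ whenever $a,a'$ differ by a switch, where $L\ge1$ and $k\ge C_1L^2$. Then there is a symmetric coupling of $\nu$ with itself under which the two matchings have no edge in common.
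\end{lemma}

\begin{proof}
We take $C_1=(24C_0)^2$. Note that $\nu$ is positive, since switches connect the matchings.

Fix an edge $e=ij$. Given a matching $a\ni e$ and another edge $i'j'\in a$, replace these two edges by $ij',i'j$. In the bipartite case $i'$ is in the mode of $i$, and otherwise we label the endpoints of $i'j'$ in any fixed way. The result determines $a$ and $i'j'$, because $j'$ and $i'$ are the new partners of $i$ and $j$.

Suppose a nonempty family $\mathcal F$ of matchings has the property that, for each $a\in\mathcal F$ containing $e$, at least $t$ of these switches stay in $\mathcal F$. Summing over the switches gives $t\,\nu(a\in\mathcal F,\,e\in a)\le L\,\nu(a\in\mathcal F,\,e\notin a)$, that is,
\begin{equation}\label{eq:switch}
\nu(e\in a\mid\mathcal F)\le\frac{L}{L+t}.
\end{equation}

We use this twice. First let $\mathcal F$ consist of the matchings containing a partial matching $S$, with $e\notin S$ and $|S|<k$. We may take $t=k-|S|-1$, so the bound is at most $L/(k-|S|)$. Adding edges one at a time gives $\nu(e\in a)\le L/k$ and
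\begin{equation}\label{eq:spread}
\nu(S\subseteq a)\le\frac{L^{|S|}}{k(k-1)\cdots(k-|S|+1)}\le\sigma^{-|S|},\qquad\sigma=\frac{k}{3L}.
\end{equation}
Here we used that the denominator is at least $(k!)^{|S|/k}\ge(k/3)^{|S|}$. Thus $\nu$ is $\sigma$-spread.

Next fix a perfect matching $a_0$ and an edge $e\in a_0$. A switch at $e$ creates no edge of $a_0$, since both new edges meet $e$. So we may take $t=k-1$ when $\mathcal F$ consists of the matchings avoiding any given subset of $a_0$. Excluding the edges of $a_0$ one at a time gives
\begin{equation}\label{eq:avoid}
\nu(a\cap a_0=\varnothing)\ge\Big(1+\frac{L}{k-1}\Big)^{-k}\ge\exp(-2L).
\end{equation}

Any coupling supported on disjoint pairs can be symmetrized by averaging it with its transpose. Suppose there is no such coupling. By the max-flow min-cut theorem, there are families $\mathcal A$ and $\mathcal B$ with $\nu(\mathcal A)+\nu(\mathcal B)>1$ such that every member of $\mathcal A$ shares an edge with every member of $\mathcal B$. We may assume $\nu(\mathcal B)>1/2$. Applying \eqref{eq:avoid} to any $a_0\in\mathcal A$ gives $\nu(\mathcal B)\le1-\exp(-2L)$, and hence $\nu(\mathcal A)>\exp(-2L)$.

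We now use the spread approximation argument of \citet{KZ}. Choose an inclusion-maximal set $S$ with
$$ \nu(S\subseteq a\mid\mathcal A)\ge(2/\sigma)^{|S|}. $$
The empty set satisfies this inequality, so $S$ exists. By \eqref{eq:spread}, $2^{|S|}\nu(\mathcal A)\le1$, which gives $|S|\le3L$. By maximality, $a\setminus S$ is $(\sigma/2)$-spread conditionally on $a\in\mathcal A$ and $S\subseteq a$.

Let $\mathcal B'$ consist of the members of $\mathcal B$ disjoint from $S$. Then
$$ \nu(\mathcal B')\ge\frac12-\frac{3L^2}{k}\ge\frac14, $$
so $\nu$ conditioned on $\mathcal B'$ is $(\sigma/4)$-spread. Moreover,
$$ \frac\sigma4=\frac{k}{12L}\ge\frac{\sqrt{C_1k}}{12}\ge2C_0\log k. $$
Color the edges red or blue uniformly and independently. By the spread lemma, with probability at least $0.8$ there are both an $a\in\mathcal A$ containing $S$ with $a\setminus S$ entirely red, and an $a'\in\mathcal B'$ that is entirely blue. These two matchings are disjoint, a contradiction.
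\end{proof}

\subsubsection{Selecting the Edges to Dissolve}

Two edges of a valid network $x$ \emph{conflict} if they share a node or are joined by an edge of $x$. Each edge conflicts with at most $2M^2$ edges, including itself. A \emph{block} of $x$ is a set of $k$ edges, no two of which conflict. For $e\in x$ and a block $a$, put
$$ u_e=\frac1{D_e},\qquad U_x=\sum_{e\in x}u_e,\qquad r^0_x(a)=(k-1)!\,U_x^{1-k}\prod_{e\in a}u_e. $$
Let $\delta=k^2M^2H/m$. The assumption on $m$ says that $k\delta\le1/8$. Selecting blocks at the rates $r^0_x$ gives nearly the right hazards, and a small correction makes them exact.

\begin{lemma}\label{lem:rates}
Let $k\ge2$ and $k\delta\le1/8$. Given a valid $x$ and numbers $v_e\in[(1-\delta)u_e,u_e]$ for $e\in x$, there are rates $r_x(a)$ on the blocks of $x$ such that
$$ \sum_{a\ni e}r_x(a)=v_e\quad\text{for all }e\in x,\qquad\Big|\frac{r_x(a)}{r^0_x(a)}-1\Big|\le4k\delta. $$
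\end{lemma}

\begin{proof}
Let $q_e=u_e/U_x$. This is a probability vector on $x$ with entries at most $H/m$. Let $\alpha_e$ be the probability that $e$ and $k-1$ independent draws from $q$ form a block. Define $\alpha_{ee'}$ in the same way from $e$, $e'$ and $k-2$ draws, so that $\alpha_{ee}=0$. Then
$$ \sum_{e'}q_{e'}\alpha_{ee'}=\alpha_e\ge1-\binom k2\frac{2M^2H}{m}\ge1-\delta. $$
For distinct $e,e'$ we also have
$$ \sum_{a\ni e}r^0_x(a)=u_e\alpha_e,\qquad\sum_{a\ni e,e'}r^0_x(a)=(k-1)u_eq_{e'}\alpha_{ee'}. $$

We look for rates of the form $r_x(a)=r^0_x(a)(1+\sum_{e\in a}\xi_e)$. The required equations become
\begin{equation}\label{eq:linear}
\alpha_e\xi_e+(k-1)\sum_{e'}q_{e'}\alpha_{ee'}\xi_{e'}=\frac{v_e}{u_e}-\alpha_e.
\end{equation}
The matrix of this system is $N-E$, where $N=I+(k-1)\one q^\top$ and $E$ is nonnegative with row sums $k(1-\alpha_e)\le1/8$. Since
$$ N^{-1}=I-\frac{k-1}{k}\one q^\top, $$
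we have $\|N^{-1}\|_\infty\le2$. The Neumann series shows that $N-E$ is invertible, with $\|(N-E)^{-1}\|_\infty\le4$. The right side of \eqref{eq:linear} is at most $\delta$ in absolute value. Hence the solution satisfies $\|\xi\|_\infty\le4\delta$, as required.
\end{proof}

\subsubsection{Construction of the Exact Chain}

We prove Theorem \ref{thm:main} with $C=16C_1$. To ensure irreducibility, we include switches at a small rate. Let $Q^0_{xy}=\min(1,\pi(y)/\pi(x))$ if $x$ and $y$ differ by a switch, and let $Q^0_{xy}=0$ for other $y\ne x$. Choose $\epsilon>0$ so small that
$$ v_e(x)=u_e-\epsilon\sum_{y\not\ni e}Q^0_{xy} $$
is at least $(1-\delta)u_e$ for all valid $x$ and all $e\in x$. Let $r_x$ be the rates given by Lemma \ref{lem:rates} for these values.

Let $a$ be a block of $x$, and put $s=x\setminus a$. The $2k$ endpoints of $a$ are determined by $s$, as the nodes that fall short of their prescribed degrees. No edge of $s$ joins two of them. Thus, for every perfect matching $a'$ of these nodes that respects any modes, $s\cup a'$ is valid and has $a'$ as a block. We can therefore define positive weights on all such matchings by
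$$ W_s(a')=\pi(s\cup a')\,r_{s\cup a'}(a'). $$

A switch changes $\pi$ by a factor of at most $K$. It changes the product of the $u_e$ over the block by a factor of at most $H^2$, and $U_x$ by a factor of at most $1+2H/m$. For matchings $a',a''$ that differ by a switch, it follows that
\begin{equation}\label{eq:ratio}
\frac{W_s(a'')}{W_s(a')}\le KH^2\cdot\frac{1+4k\delta}{1-4k\delta}\cdot\Big(1+\frac{2H}{m}\Big)^{k-1}.
\end{equation}
The second factor is at most $3$, and the third is at most $\exp(1/4)<4/3$. So Lemma \ref{lem:couple} applies to the normalized weights with $L=4KH^2$. It gives a symmetric nonnegative function $c_s$, supported on disjoint pairs of matchings, such that
$$ \sum_{a''}c_s(a',a'')=W_s(a'). $$
We fix one such function for each $s$.

For $x\ne y$, define
\begin{equation}\label{eq:Q}
Q_{xy}=\epsilon Q^0_{xy}+\frac{c_{x\cap y}(x\setminus y,\,y\setminus x)}{\pi(x)}.
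\end{equation}
The second term is taken to be zero unless $x\setminus y$ is a block of $x$, which holds exactly when $y\setminus x$ is a block of $y$. Both terms satisfy detailed balance with respect to $\pi$, which gives (a). The first term makes $Q$ irreducible, and (c) is immediate. Finally, for $e\in x$,
$$ \sum_{y\not\ni e}Q_{xy}=u_e-v_e(x)+\sum_{a\ni e}\frac{W_{x\setminus a}(a)}{\pi(x)}=u_e-v_e(x)+\sum_{a\ni e}r_x(a)=\frac1{D_e}, $$
where the sums over $a$ run over blocks of $x$. The first equality uses disjointness: every edge of a selected block dissolves. This proves (b). \qed

\section{Discussion}
\label{sec:discussion}

We have characterized the mean durations compatible with a constrained ERGM, and obtained exact constant hazards for large fixed-degree models with bounded switch effects and duration ratios. We comment here on simpler dynamics and on what remains open.

\subsection{When Switches Suffice}

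One might hope to prove Theorem \ref{thm:main} by tuning the rates of a switching chain. This is impossible in general. Take bipartite networks with $n$ nodes per mode and all degrees one, so that networks are permutations. Let $\pi(x)\propto\prod_{ij\in x}G_{ij}$ for a positive matrix $G$, and let every target equal $D$.

A Markov chain that uses only switches and has constant hazards $1/D$ leaves every state at rate $n/(2D)$. Each jump changes the sign of the permutation. Its equilibrium must therefore give equal mass to the two signs, whether or not the chain is reversible. For $\pi$ this means $\det G=0$. The condition fails for almost every $G$, including matrices arbitrarily close to the all-ones matrix, however large $n$ is.

In the unipartite case, switches do suffice if $KH^2<2$ and $m$ is large enough in terms of $K$, $H$ and $M$. Carry out the construction with $k=2$. Four nodes have three perfect matchings $a,a',a''$, any two of which are disjoint and differ by a switch. The bound \eqref{eq:ratio} tends to $KH^2$ as $m\to\infty$. Once it is at most two, Lemma \ref{lem:couple} can be replaced by the nonnegative choice
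$$ c_s(a,a')=\tfrac12\big(W_s(a)+W_s(a')-W_s(a'')\big). $$

\subsection{The EDA in Large Networks}

Proposition \ref{prop:eda} fixes the network size and shrinks the time step. The EDA can also fail when the step is fixed and the network grows. Consider permutations again, with an edges-only ERGM with coefficient $\theta$ and a common weight $w$. Hold $\gamma=nw^2\exp(\theta)$ fixed as $n\to\infty$. By \eqref{eq:eda}, the number $J$ of ties dissolved in one step satisfies
$$ P(J=j)\propto\frac{n!}{(n-j)!\,n^j}\,\chi_j\gamma^j, $$
where $\chi_j$ is the proportion of permutations of $j$ objects that have no fixed point. By symmetry, the mean duration is $n/EJ$.

If $\gamma<1$, dominated convergence and the identity $\sum_j\chi_j\gamma^j=\exp(-\gamma)/(1-\gamma)$ give $EJ\to\gamma^2/(1-\gamma)$. The mean duration then grows linearly in $n$. If $\gamma>1$, the law of $n-J$ is a Poisson law with mean $n/\gamma$, reweighted by a factor that is at most one, and at least $1/3$ on values up to $n-2$. Hence $J/n\to1-1/\gamma$ in probability, and the mean duration tends to $\gamma/(\gamma-1)$.

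A target of $D>2$ steps thus calls for $\gamma=D/(D-1)$, just above the critical value. With the usual sparse scaling $\theta=-\log n$, the old EDA gives $\gamma=(D-1)^{-2}$. The expected number of ties that it changes per step stays bounded as the network grows.

\subsection{Outlook}

For arbitrary constraints we have characterized mean durations only, and the recalibrated EDA need not have constant hazards. Its coefficients minimize the convex function \eqref{eq:psi}, which in general has exponentially many terms. The constant $C$ in Theorem \ref{thm:main} comes from the spread lemma and is large, so that theorem does not yet give a practical simulation method. We do not know whether the number of ties replaced at once must grow with $K$ and $H$. The determinant obstruction rules out two as a universal bound, and it would be useful to know whether three always suffice in large enough networks.

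\end{document}
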